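# The Limits of Cyclical Scheduling in Gradient-based Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based discrete samplers can change a constant fraction of all coordinates in one Metropolis–Hastings step. Cyclical schedules use such steps to move between modes, and the bottleneck arguments for local chains do not apply to them. We prove three results on $\{-1,1\}^d$. (1) With the exact gradient, the stationary flow between *any* two sets at linear Hamming distance is exponentially small, uniformly in the step size. This holds for every smooth energy when the balancing parameter lies below an explicit curve running from $1/2$ to $1$. Above the curve, it holds for mean-field energies and for Ising models with few strong triangles. In these cases no schedule crosses an extensive barrier in subexponential time. (2) For every Ising model of bounded operator norm, under the step size condition of the existing convergence theory, the flow across each cut is at most $O(d)$ times a fixed power of the Gibbs sampler's flow. (3) For an arbitrary smooth extension of the energy, one parameter pair links each mode to at most one other. There are extensions for which a cycle of two pairs traverses any fixed number of modes, exponentially faster than every constant pair.

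## 1 Introduction

Gradient-based proposals are a standard tool for sampling high-dimensional discrete distributions (Grathwohl et al., 2021; Zhang et al., 2022; Sun et al., 2023). They explore a single mode quickly, but they tend to stay in it. Pynadath et al. (2024) proposed the Automatic Cyclical Sampler (ACS) as a remedy. It varies a step size $\alpha$ and a balancing parameter $\beta$ periodically, so that large steps can find new modes and small steps can explore them.

It was not known whether this works in high dimension. The guarantee for ACS is geometric convergence at a rate exponentially small in $d$, which does not distinguish a cycle from a constant step size. Nor does the usual proof of slow mixing apply. That proof shows that a chain must pass through a region of low probability, whereas a large step can jump over the region.

In this paper, we bound the flow between modes uniformly in the step size. Our contributions are the following.

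- We prove that with the exact gradient, large steps do not cross extensive barriers (Theorem 5.3). For the discrete Metropolis-adjusted Langevin algorithm (DMALA), this covers every smooth energy and every step size schedule. For mean-field energies and a broad class of Ising models, it covers the balancing schedule as well. No concavity is assumed.
- We compare ACS with the Gibbs sampler on Ising models, cut by cut, under the step size condition of Pynadath et al. (Theorem 5.4). A superpolynomial bottleneck for Gibbs sampling remains one for ACS.
- We prove that a constant parameter pair reaches at most two modes, whichever smooth extension supplies the gradient (Theorem 5.6). We then construct targets on which a cycle is exponentially faster than every constant pair (Theorem 5.8).

## 2 Related Work

**Gradient-based Discrete Sampling.** Zanella (2020) introduced locally balanced proposals, and Grathwohl et al. (2021) approximated them with gradients. DMALA (Zhang et al., 2022) updates all coordinates in parallel, and Sun et al. (2023) let the balancing parameter depend on the step size. Pynadath et al. (2024) and Gissler et al. (2026) give upper bounds on convergence times. Randomized step sizes can improve spectral gaps (Grazzi et al., 2026; Qin, 2026), but those results do not address barriers. We know of no earlier lower bound for these samplers on multimodal targets that is uniform over schedules.

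**Sampling on Multimodal Distributions.** Cyclical step sizes for sampling come from Zhang et al. (2020). Wang et al. (2024) analyze cyclical MCMC whose target changes along the cycle, and Liang et al. (2025) combine discrete Langevin proposals with tempering. The closest negative result is that of Mangoubi et al. (2018), who compare Hamiltonian Monte Carlo with random walk on multimodal densities. Woodard et al. (2009) and Ge et al. (2018) give lower bounds caused by modes that are hard to find. Ours apply even to two symmetric modes.

**Techniques.** The reversibility of synchronous Ising updates is classical, as is their tendency to oscillate with period two (Peretto, 1984; Dai Pra et al., 2002). Marcus and Westervelt (1989) exclude oscillation in deterministic networks by positive definiteness, and Baxendale (2005) proves positivity of Metropolis kernels. Appendix C adapts both ideas. We also use the concentration method of Chatterjee (2007) and the low-complexity gradients of Chatterjee and Dembo (2016) and Basak and Mukherjee (2017).

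## 3 Preliminaries

### 3.1 Problem Definition

The target is $\pi(x)\propto e^{U(x)}$ on $\Theta=\{-1,1\}^d$. The energy $U$ is extended differentiably to $[-1,1]^d$, and $h=\nabla U$. We write $d_H$ for Hamming distance and $\|\cdot\|$ for the Euclidean or operator norm. An *Ising model* has $U(x)=\frac12x^\top Jx+b^\top x$ with $J$ symmetric.

### 3.2 The Sampler

For $\alpha\in(0,\infty]$ and $\beta\in[\frac12,1]$, the proposal is
$$Q(x,y)\propto\exp\Big(\beta\,h(x)^\top(y-x)-\frac{\|y-x\|^2}{2\alpha}\Big).$$
With $c=1/\alpha$ and $g(x)=\beta h(x)+cx$, this is the product measure
$$Q(x,y)=\prod_i\frac{e^{g_i(x)y_i}}{2\cosh g_i(x)}.$$
Each proposal is followed by a Metropolis–Hastings test. DMALA is the case $\beta=\frac12$. A *schedule* is any sequence of pairs $(\alpha,\beta)$. A step size $\alpha$ on $\{0,1\}^d$ corresponds to $4\alpha$ here.

We study the stationary flow of accepted moves,
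$$\Gamma(x,y)=\min\{\pi(x)Q(x,y),\ \pi(y)Q(y,x)\}.$$
The flow of the random-scan Gibbs sampler out of a set $A$ is
$$\Phi(A)=\frac1d\sum_{y\in A,\ z\notin A,\ d_H(y,z)=1}\frac{\pi(y)\pi(z)}{\pi(y)+\pi(z)}.$$

## 4 How Large Steps Behave

### 4.1 Motivating Example: Two Product Modes

Let $U(x)=|\sum_ix_i|$, smoothed where the mean coordinate is near zero. The two modes are product measures with fields $\pm1$. In the positive mode $h\equiv\mathbf 1$, so the pair $(\alpha,\beta)=(\infty,1)$ proposes a fresh sample of that same mode. The sampler flips a constant fraction of the coordinates and almost always accepts, yet it stays in its mode. A general proof of trapping therefore cannot rely on moves being short or rejected.

### 4.2 The Balancing Curve

Freeze the field of one coordinate at $u$. The proposal then moves that coordinate by a two-state chain whose stationary field is $\beta u+\kappa(u)$, where
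$$\kappa(u)=\frac12\log\frac{\cosh(\beta u+c)}{\cosh(\beta u-c)},\qquad \kappa'(u)=\frac{\beta\sinh 2c}{\cosh 2\beta u+\cosh 2c}.\tag{1}$$
The function $\kappa$ is odd, with $|\kappa|\le c$ and $0\le\kappa'\le\beta\tanh c$. The stationary field never exceeds $u$ in magnitude exactly when $\beta(1+\tanh c)\le1$, that is, when
$$\beta\le\beta_*(\alpha):=\frac{1+e^{-2/\alpha}}2.$$
This curve joins the locally balanced value $\frac12$ to the globally balanced value $1$. The region below it contains DMALA at every step size. It also contains the default pair from which ACS starts tuning, namely step size $5$ on $\{0,1\}^d$ with $\beta=0.95$.

### 4.3 Main Idea

Suppose the flow between two distant sets is not exponentially small. Conditioning on it gives a reversible chain that alternates between the sets forever and is within relative entropy $o(d)$ per step of the unadjusted proposal. We examine one random coordinate of this chain. Below the balancing curve, reversibility forces its local field to stay constant. With constant fields the coordinates are independent aperiodic chains, which cannot alternate.

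Above the curve, large steps can be accepted while the fields change. For a pair of spins with coupling $J$, the proposal is exactly reversible when $J=2\kappa(J)$. We show that in Ising models with few strong triangles, such coincidences are confined to clusters of at most four spins, and that these clusters cannot alternate either.

## 5 Theoretical Analysis

**Assumption 5.1.** The gradient $\nabla U$ is $M$-Lipschitz on $[-1,1]^d$, and $\|\nabla U(0)\|\le M\sqrt d$.

The constant $M$ is arbitrary, so low temperatures are allowed. The assumption implies $\|h(x)\|\le2M\sqrt d$.

**Assumption 5.2 (exact gradient).** $U$ is multilinear.

Every function on $\Theta$ has a unique multilinear extension, whose gradient gives the exact energy change of each single flip. For an Ising model with zero diagonal, this is the usual gradient.

### Constant Step Size and Balancing Parameter

**Theorem 5.3.** For all $M,\delta>0$ and $\bar\beta<1$ there are $\eta>0$ and $d_0$ with the following property. Let $d\ge d_0$, let Assumptions 5.1 and 5.2 hold, and let $\alpha\in(0,\infty]$. Suppose that at least one of the following holds:

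- (a) $\beta\le\beta_*(\alpha)$;
- (b) the set $\nabla U(\Theta)$ is covered by $e^{\eta d}$ balls of radius $\eta\sqrt d$;
- (c) $U$ is an Ising model with $\sum_{i,j,k}J_{ij}^2J_{jk}^2J_{ki}^2\le\eta d$, and $\beta\le\bar\beta$.

Then for all $A,B\subset\Theta$ with $d_H(A,B)\ge\delta d$,
$$\Gamma(A\times B)\le e^{-\eta d}.$$

*Proof.* See Appendix B. ∎

The theorem tolerates gradient errors. If the proposal uses a vector within $\ell_1$ distance $\eta d/4$ of $\nabla U$, then $Q$ changes by a factor at most $e^{\eta d/2}$, and the bound becomes $e^{-\eta d/2}$.

The next result covers every interaction graph and barriers of every height.

**Theorem 5.4.** There are absolute constants $C,c_0>0$ such that the following holds. Let $U$ be an Ising model with $\|J\|\le M$, arbitrary diagonal and arbitrary $b$. If $\beta J+\alpha^{-1}I\succeq0$, then for every $A\subset\Theta$,
$$\Gamma(A\times A^c)\le Cd\,\Phi(A)^{\theta},\qquad\theta=c_0(1+M)^{-4}.$$

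*Proof.* See Appendix C. ∎

The hypothesis follows from the condition $\alpha<1/(\beta M)$ of Pynadath et al. It holds for every step size if $J\succeq0$.

We now drop Assumption 5.2.

**Definition 5.5.** Sets $A_1,\dots,A_N$ are *$\delta$-modes* of $\pi$ if their pairwise distances are at least $\delta d$, their union has mass at least $1-e^{-\delta d}$, and each $\pi_a=\pi(\cdot\mid A_a)$ is concentrated:
$$\pi_a(E)\,\pi_a(E')\le2\exp\big(-\delta\,d_H(E,E')^2/d\big)\quad\text{for all }E,E'\subset A_a.$$

**Theorem 5.6.** For all $M,\delta>0$ there is $\eta>0$ such that the following holds for large $d$. Let Assumption 5.1 hold and let $A_1,\dots,A_N$ be $\delta$-modes. For each pair $(\alpha,\beta)$ there is an involution $\sigma$ of $\{1,\dots,N\}$ with
$$\Gamma(A_a\times A_{a'})\le e^{-\eta d}\quad\text{whenever }a'\notin\{a,\sigma(a)\}.$$

*Proof.* See Appendix D.1. ∎

### Cyclical Step Size and Balancing Parameter

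**Corollary 5.7.** Start the sampler from $\pi(\cdot\mid A)$ and run $n$ steps.

1. Suppose Theorem 5.3 applies to every pair in the schedule, and $\pi(A\cup B)\ge1-e^{-\delta d}$. Then the sampler leaves $A$ with probability at most $n(e^{-\eta d}+e^{-\delta d})/\pi(A)$.
2. Suppose Theorem 5.4 applies to every pair in the schedule. Then it leaves $A$ with probability at most $Cnd\,\Phi(A)^\theta/\pi(A)$.
3. In the setting of Theorem 5.6, with a constant pair and $A=A_a$, it leaves $A_a\cup A_{\sigma(a)}$ with probability at most $n(2Ne^{-\eta d}+e^{-\delta d})/\pi(A)$.

*Proof.* Every step preserves $\pi$, so the law of the chain is always at most $\pi/\pi(A)$. A given step therefore moves from a set $E$ to a disjoint set $E'$ with probability at most $\Gamma(E\times E')/\pi(A)$. Sum over the steps, and use $\Gamma(\Theta\times E')\le\pi(E')$ for the region outside the modes. ∎

Parts 1 and 2 are uniform over the schedules they cover, so tuning within that range cannot remove the bottleneck. Part 3 shows that every constant pair is exponentially slow once there are three modes of comparable weight. A cycle can escape this last restriction.

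**Theorem 5.8.** For every $N\ge3$ there are $M,\delta>0$ and two pairs $(\alpha_1,\beta_1),(\alpha_2,\beta_2)$ with the following property. For large $d$, some energy that is strongly concave on $[-1,1]^d$ satisfies Assumption 5.1 and has $N$ $\delta$-modes, each of mass $1/N+o(1)$. Started from any $\pi_a$, the sampler that alternates between the two pairs satisfies
$$\Big\|\frac1{2N}\sum_{t=1}^{2N}\mathrm{Law}(X_t)-\pi\Big\|_{TV}\le e^{-\Omega(d)}.$$

*Proof.* See Appendix D.2. ∎

By Corollary 5.7, every constant pair needs $e^{\Omega(d)}$ steps on this target. The extension is designed so that the gradient in each mode encodes the location of other modes.

## 6 Examples

Let $m(x)=\frac1d\sum_ix_i$, $A=\{m>\frac12\}$ and $B=\{m<-\frac12\}$. In both examples below, condition (c) holds. Every schedule with $\beta\le\bar\beta$ therefore has exponential mixing time.

**Sparse models.** Take a ferromagnet with coupling $\lambda$ on a bounded-degree graph with edge expansion $\iota$ and $o(d)$ triangles, such as a random regular graph. A state outside $A\cup B$ has at least $\iota d/4$ disagreeing edges. Such states have total mass at most $2^de^{-\lambda\iota d/2}$, which is exponentially small when $\lambda\iota>2\log2$.

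**Dense models.** Take $J=G+\frac\lambda d(\mathbf 1\mathbf 1^\top-I)$, where $G$ is a Sherrington–Kirkpatrick matrix. The triangle sum is at most $M^4d\max_{i,j}J_{ij}^2=o(d)$. Outside $A\cup B$ we have $U(x)\le U(\mathbf 1)+(\|G\|-\frac38\lambda)d$, so this region has exponentially small mass for large $\lambda$.

## 7 Conclusion and Limitations

Large gradient-based steps can resample a mode efficiently, but in the settings of Theorems 5.3 and 5.4 no schedule carries them across a barrier. For general smooth extensions, each parameter pair supplies at most one matching of the modes, and a cycle gains by composing these matchings.

Theorem 5.3 leaves open the case $\beta>\beta_*(\alpha)$ for energies outside (b) and (c). Its constant $\eta$ comes from compactness and is not explicit, and the exponent in Theorem 5.4 is probably not sharp. We treat only binary variables and Metropolis-adjusted steps. Our results do not conflict with gains in low dimension, or with escape from traps of exponentially small mass.

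## Appendix A. Auxiliary Results

For $f:\Theta\to\mathbb R$, put $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$ and $\nabla^2f=(\partial_i\partial_jf)$. These are the derivatives of the multilinear extension. A bound on $\|\nabla^2f\|$ over $\Theta$ extends to $[-1,1]^d$ by convexity, so it makes $\nabla f$ Lipschitz. We write $W_1$ for Wasserstein distance with cost $d_H$.

We use two published results.

**Fact A.1 (Marton, 1996).** If $\nu$ is a product measure with $n$ factors, then any $\mu$ can be coupled with $\nu$ so that the expected number of differing factors is at most $\sqrt{n\,\mathrm{KL}(\mu\|\nu)/2}$.

**Fact A.2 (Anari et al., 2024).** There are absolute constants $a_0,C_0>0$ such that, if $\|\nabla^2H\|\le a_0$ on $\Theta$, the random-scan Gibbs sampler for $\nu\propto e^H$ has spectral gap at least $1/(C_0d)$.

The next lemma follows Chatterjee (2007) and holds at every temperature.

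**Lemma A.3.** Let $\nu\propto e^H$ and $f(x)=\sum_i\psi_i(x)\,(x_i-\tanh\partial_iH(x))$, where $|\psi_i|\le1$ and $\psi_i$ does not depend on $x_i$. If $\sum_j|\partial_jf|\le D$ on $\Theta$, then $\nu(|f|\ge t)\le2e^{-t^2/4D}$.

*Proof.* Let $p_i^\pm$ be the conditional probabilities of $x_i=\pm1$ given the other coordinates, and let $f_i^\pm=f|_{x_i=\pm1}$. Then
$$\mathbb E[fe^{\lambda f}]=\sum_i\mathbb E\big[2p_i^+p_i^-\psi_i\,(e^{\lambda f_i^+}-e^{\lambda f_i^-})\big].$$
We have $|e^{\lambda f_i^+}-e^{\lambda f_i^-}|\le|\lambda||\partial_if|(e^{\lambda f_i^+}+e^{\lambda f_i^-})$ and $p_i^+p_i^-\le p_i^\pm$. Hence $|\mathbb E[fe^{\lambda f}]|\le2|\lambda|D\,\mathbb Ee^{\lambda f}$. Integrating gives $\log\mathbb Ee^{\lambda f}\le D\lambda^2$, and Chernoff's bound finishes the proof. ∎

**Lemma A.4.** Partition the sites into blocks of size at most $4$, and let $S_i$ be the block of $i$. Let $\|\nabla^2G\|\le L$ on $\Theta$, and let $f(x)=\sum_i\varphi_i(\partial_iG(x),x_{S_i})$. If the $\varphi_i$ and their first two derivatives in the first argument are $O(1)$, then $\sum_j|\partial_jf|=O((1+L)^2d)$.

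*Proof.* Flipping $x_j$ changes $\partial_iG$ by $-2x_j\partial_i\partial_jG(x)$. The terms with $i\in S_j$ change by $O(1)$. Expanding the others to second order gives
$$|\partial_jf|\le|(\nabla^2G(x)\,\varphi')_j|+O(1+L+L^2),$$
where $\varphi'$ is the vector of first derivatives at $x$. Finally, $\|\nabla^2G\,\varphi'\|_1\le\sqrt d\,L\|\varphi'\|=O(Ld)$. ∎

For an Ising model, put $K=\beta J+cI$, so that $g(x)=Kx+\beta b$. Define
$$f_m(x)=\log\cosh g_m(x),\qquad W(x)=U(x)-\beta b^\top x-\sum_mf_m(x).$$
Then
$$\pi(x)Q(x,y)\propto\exp\big(W(x)+x^\top Ky+\beta b^\top(x+y)\big).\tag{2}$$

**Lemma A.5.** If $\|J\|\le M$, then $\|\nabla^2W\|\le C(1+M)^4$ on $\Theta$, where $C$ is absolute.

*Proof.* Removing the diagonal of a matrix at most doubles its norm. Let $K^\circ$ be $K$ with its diagonal removed, and let $R_{mj}=(K^\circ_{mj})^2$. Then $\|K^\circ\|\le2M$. The matrix $R$ is symmetric with row sums at most $M^2$, so any matrix dominated entrywise by $R$ has norm at most $M^2$. The term $U$ contributes at most $2M$. It remains to bound the matrix with entries $\sum_m\partial_j\partial_kf_m$, $j\ne k$.

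Put $\phi=\operatorname{sech}^2$ and $\epsilon_{mj}=K_{mj}(s_j-x_j)$, with the $s_j$ independent and uniform on $[-1,1]$. For $m\notin\{j,k\}$,
$$\partial_j\partial_kf_m=K_{mj}K_{mk}\,\mathbb E\,\phi(g_m+\epsilon_{mj}+\epsilon_{mk}).\tag{3}$$
Use $\phi(g+\epsilon+\epsilon')=\phi(g+\epsilon)+\phi(g+\epsilon')-\phi(g)+O(|\epsilon\epsilon'|)$. The sum of (3) over these $m$ is then
$$(K^\circ VK^\circ+E^\top K^\circ+K^\circ E)_{jk}+O\big((R^2)_{jk}\big).$$
Here $V=\mathrm{diag}(\phi(g_m))$ and $E_{mj}=K^\circ_{mj}\,(\mathbb E\phi(g_m+\epsilon_{mj})-\phi(g_m))=O(R_{mj})$. This matrix has norm $O(M^2+M^4)$.

For $m=j$, the difference $\partial_jf_j$ is a function of $g_j-K_{jj}x_j$ whose first two derivatives are bounded by $1$, whatever the value of $K_{jj}$. So $\partial_j\partial_kf_j=\ell_jK_{jk}+O(R_{jk})$ with $|\ell_j|\le1$. This matrix has norm $O(M+M^2)$, and the case $m=k$ is its transpose. ∎

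## Appendix B. Proof of Theorem 5.3

Suppose the theorem fails. Then there is a sequence of instances with $d\to\infty$ and $\Gamma(A\times B)\ge e^{-o(d)}$, all satisfying the same one of (a), (b), (c), with $\eta=o(1)$. We pass to subsequences freely.

Let $\gamma$ be the normalized restriction of $\Gamma$ to $(A\times B)\cup(B\times A)$. Let $(X,Y)\sim\gamma$, and let $\mu$ be the law of $X$. The measure $\gamma$ is symmetric, and
$$\gamma(x,y)\le e^{o(d)}\pi(x)Q(x,y).\tag{4}$$
So events that are exponentially unlikely under $\pi(x)Q(x,y)$ are exponentially unlikely under $\gamma$. By (4) and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\gamma(\cdot\mid X)\,\|\,Q(X,\cdot)\big)=o(d).\tag{5}$$
Fact A.1 then provides $\tilde Y$ with conditional law $Q(X,\cdot)$ and $\mathbb E\,d_H(Y,\tilde Y)=o(d)$.

If $c\to\infty$, the bound $\|h\|^2\le4M^2d$ gives $\mathbb E\,d_H(X,\tilde Y)=o(d)$, contradicting $d_H(X,Y)\ge\delta d$. We may therefore assume that $c$ and $\beta$ converge to finite limits. In statements about limiting variables, the same letters denote these limits.

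### B.1 The Law of One Coordinate

Let $I$ be an independent uniform site. Pass to a limit in distribution,
$$(h_I(X),\,h_I(Y),\,X_I,\,Y_I)\to(u,v,\xi,\zeta).$$
The limit is invariant under the exchange $(u,\xi)\leftrightarrow(v,\zeta)$. We claim that
$$\mathbb E[\xi\mid u]=\tanh u,\qquad\mathbb E[\zeta\mid u,v,\xi]=\tanh(\beta u+c\xi).\tag{6}$$

Let $\psi$ be smooth and compactly supported, with $|\psi|\le1$. For the first identity, apply Lemma A.3 to $\pi$ with $\psi_i(x)=\psi(h_i(x))$. For the second, fix $x$ and apply it to $Q(x,\cdot)$ with $\psi_i(y)=\psi(h_i(x),h_i(y),x_i)$. By Assumption 5.2, $h_i$ does not depend on coordinate $i$. Lemma A.4 with $G=U$ gives $D=O(d)$ in both cases. By (4), both sums have $\gamma$-expectation $o(d)$, which proves (6).

**Lemma B.1.** If $\beta(1+\tanh c)\le1$, then $u=v$ almost surely. If $\beta<1$, then $|v|\le u_*:=c/(1-\beta)$ almost surely.

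*Proof.* Condition on $(u,v)$. By (6) and symmetry, $(\xi,\zeta)$ has the same single-spin conditional laws as the distribution proportional to $\exp(\beta u\zeta+\beta v\xi+c\xi\zeta)$. Strictly positive conditionals determine the joint law, so
$$\frac{\mathbb P(\xi=1,\zeta=-1\mid u,v)}{\mathbb P(\xi=-1,\zeta=1\mid u,v)}=e^{2\beta(v-u)}.$$
Thus $\mathbb E[\xi-\zeta\mid u,v]$ has the sign of $v-u$. By symmetry, every bounded nondecreasing $\psi$ satisfies
$$\mathbb E[\psi(u)(\xi-\zeta)]=\tfrac12\,\mathbb E\big[(\psi(u)-\psi(v))(\xi-\zeta)\big]\le0.\tag{7}$$
If $\psi$ is strictly increasing, equality forces $u=v$ almost surely.

Now condition on $u$ alone. By (6),
$$\frac{\mathbb P(\xi=1,\zeta=-1\mid u)}{\mathbb P(\xi=-1,\zeta=1\mid u)}=e^{2\Delta(u)},\qquad\Delta(u)=(1-\beta)u-\kappa(u).$$
So $\mathbb E[\xi-\zeta\mid u]$ has the sign of $\Delta(u)$.

If $\beta(1+\tanh c)\le1$, then $u\Delta(u)\ge0$ by (1). With $\psi=\tanh$ the left side of (7) is nonnegative, so $u=v$.

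If $\beta<1$, then $u\Delta(u)>0$ for $|u|>u_*$. Taking $\psi(u)=\operatorname{sign}(u)\mathbf 1\{|u|>u_*\}$ in (7) gives $|u|\le u_*$. The same bound holds for $v$ by symmetry. ∎

### B.2 Frozen Fields Cannot Alternate

A *block decomposition* is an identity $h(x)=J_0x+r(x)$ in which $J_0$ is symmetric and block diagonal, with blocks of size at most $4$, zero diagonal, and entries bounded by $M$.

**Lemma B.2.** No block decomposition satisfies $\mathbb E\|r(X)-r(Y)\|_1=o(d)$.

*Proof.* Suppose one does. Let $X_0,X_1,\dots$ be the stationary Markov chain whose consecutive pairs have law $\gamma$, and let $\mu_n$ be the law of $X_n$ given $X_0$. The chain alternates between $A$ and $B$, so
$$W_1(\mu_n,\mu_{n+1})\ge\delta d.\tag{8}$$

Given $X_0$, let $\bar Q(x,\cdot)$ be the product measure with field $\beta(J_0x+r(X_0))+cx$, and let $\nu_n=\bar Q^n(X_0,\cdot)$. We have
$$|\log Q(x,y)-\log\bar Q(x,y)|\le2\|r(x)-r(X_0)\|_1.$$
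By the chain rule and (5), for each fixed $n$,
$$\mathbb E\,\mathrm{KL}(\mu_n\|\nu_n)\le o(d)+2\sum_{t<n}\mathbb E\|r(X_t)-r(X_0)\|_1=o(d).$$
The measure $\nu_n$ is a product over blocks, so Fact A.1 gives $\mathbb E\,W_1(\mu_n,\nu_n)=o(d)$.

Changing $x$ changes each field of $\bar Q$ by at most $2(c+3M)$. On each block, any row of $\bar Q$ is therefore at least $\rho=e^{-16(c+3M)}$ times any other row. Doeblin's coupling gives $W_1(\nu_n,\nu_{n+1})\le(1-\rho)^nd$. For large fixed $n$, this contradicts (8). ∎

**Proof in case (a).** Lemma B.1 gives $u=v$. The variable $h_I(X)-h_I(Y)$ has bounded second moment, so $\mathbb E\|h(X)-h(Y)\|_1=o(d)$. This contradicts Lemma B.2 with $J_0=0$. ∎

### B.3 Small Clusters in a Mean Field

**Lemma B.3.** There is no block decomposition for which $r(\Theta)$ is covered by $e^{o(d)}$ balls of radius $o(\sqrt d)$.

*Proof.* Suppose there is one, and let $\hat r(x)$ be a center nearest to $r(x)$. Let $S$ be the block of $I$, listed in increasing order. Pass to a limit
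$$\big((J_0)_{SS},\ \hat r_S(X),\ \hat r_S(Y),\ X_S,\ Y_S\big)\to(\mathsf J,p,q,\xi,\zeta),$$
where the dimension, at most $4$, is random.

Fix two centers in place of $\hat r(X)$ and $\hat r(Y)$. Apply Lemmas A.3 and A.4 to $\pi$, with $\psi_i$ depending on the position of $i$ in its block, the restrictions of $J_0$ and of both centers to the block, and the other spins of the block. Apply them also to $Q(x,\cdot)$, letting $\psi_i$ depend in addition on $x_{S_i}$. A union bound over the $e^{o(d)}$ pairs of centers allows us to substitute $\hat r(X)$ and $\hat r(Y)$.

As in (6), it follows that conditionally on $(\mathsf J,p,q)$,
$$\mathbb E[\xi_l\mid\xi_{-l}]=\tanh\big((\mathsf J\xi+p)_l\big),\qquad\mathbb E[\zeta_l\mid\zeta_{-l},\xi]=\tanh\big(\beta(\mathsf J\xi+p)_l+c\xi_l\big).$$
The same identities hold with $(p,\xi)$ and $(q,\zeta)$ exchanged.

The first identity shows that $\xi$ has law $\pi_p\propto\exp(\frac12\xi^\top\mathsf J\xi+p^\top\xi)$, and likewise $\zeta\sim\pi_q$. The second identity and its mirror image show that the joint law is
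$$\lambda(\xi,\zeta)\propto\exp\big(\xi^\top(\beta\mathsf J+cI)\zeta+\beta q^\top\xi+\beta p^\top\zeta\big).$$
Its relative entropy with respect to its transpose is
$$0\le\mathbb E_\lambda\log\frac{\lambda(\xi,\zeta)}{\lambda(\zeta,\xi)}=-\beta\,(p-q)^\top\big(\mathbb E_{\pi_p}\xi-\mathbb E_{\pi_q}\xi\big).$$
The map $p\mapsto\mathbb E_{\pi_p}\xi$ is the gradient of a strictly convex function, so $p=q$. Since $\|r\|^2=O(d)$, we obtain $\mathbb E\|r(X)-r(Y)\|_1=o(d)$, contradicting Lemma B.2. ∎

**Proof in case (b).** Apply Lemma B.3 with $J_0=0$. ∎

### B.4 Ising Models with Few Strong Triangles

Assume (c). Here $J$ has zero diagonal and $\|J\|\le M$, so every row has norm at most $M$. If $c\to0$, the first part of Lemma B.1 applies and we finish as in case (a). So assume that the limit of $c$ is positive. We construct a decomposition forbidden by Lemma B.3.

**Step 1: weak couplings are negligible.** We claim that for every sequence $\tau_d\to0$,
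$$\sum_{|J_{ij}|<\tau_d}J_{ij}^2=o(d).\tag{9}$$
Suppose instead that the sum is at least $\epsilon d$. Given $X$, the spins $\tilde Y_j$ are independent. Since $\|g(X)\|^2=O(d)$, all but $\epsilon d/(2M^2)$ of them have variance bounded below.

Let $s_i^2\le M^2$ be the conditional variance of $\sum_{j:|J_{ij}|<\tau_d}J_{ij}\tilde Y_j$. Then $\sum_is_i^2=\Omega(d)$, so $s_i=\Omega(1)$ for a positive fraction of the sites. At these sites the sum is asymptotically Gaussian by the Berry–Esseen theorem, and it is conditionally independent of the rest of $h_i(\tilde Y)$. Hence $\mathbb P(|h_I(\tilde Y)|\ge u_*+1)$ is bounded below. But $h_I(\tilde Y)-h_I(Y)\to0$ in probability, so this contradicts Lemma B.1.

**Step 2: $W$ is locally flat.** Fix $y$. By (2), the conditional law of $x$ under $\pi(x)Q(x,y)$ is proportional to $e^{W(x)+g(y)^\top x}$. Under $\pi(y)Q(y,x)$ it is proportional to $e^{g(y)^\top x}$. Apply Lemma A.3 to both laws with $\psi_i=\tanh\partial_iW$, using Lemmas A.4 and A.5 with $G=W$. By (4) and the symmetry of $\gamma$, both sums have $\gamma$-expectation $o(d)$. Subtracting them gives
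$$\mathbb E\Big[\tanh(\omega)\big(\tanh(g_I(Y)+\omega)-\tanh g_I(Y)\big)\Big]\to0,\qquad\omega=\partial_IW(X).$$
The integrand is nonnegative and $g_I(Y)$ is tight, so $\omega\to0$ in probability. Since $X$ and $Y$ have the same law and $\nabla W$ is Lipschitz, also $\partial_IW(\tilde Y)\to0$ in probability.

Consider any family of $\Omega(d)$ tuples of at most four sites, with each site in $O(1)$ tuples, and choose one tuple uniformly. Each of its sites has a law bounded by a constant times the uniform law. So at these sites $g(X)$ and $h(\tilde Y)$ are tight, and the first derivatives of $W$ at $\tilde Y$ tend to zero in probability. Given $X$, flipping sites of the tuple changes the probability of $\tilde Y$ by a tight factor. Taking differences gives the following.

> $(\ast)$ Every discrete derivative of $W$ of positive order in the sites of the tuple tends to zero in probability. This holds at $\tilde Y$ and at each configuration obtained from it by flipping sites of the tuple.

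**Step 3: degrees are at most two.** Fix $\tau>0$. We claim that only $o(d)$ sites $i$ have three neighbors $j,k,l$ with couplings of magnitude at least $\tau$. Otherwise, choose one tuple $(i,j,k,l)$ for each such $i$. A site lies in at most $1+M^2/\tau^2$ of these tuples, so $(\ast)$ gives
$$\sum_m\partial_i\partial_j\partial_kf_m\to0.$$

The $m$-th term is $O(|K_{mi}K_{mj}K_{mk}|)$. Put $T_i=\sum_{m,m'}J_{im}^2J_{mm'}^2J_{m'i}^2$, which tends to zero in probability by (c). The terms $m=j$ and $m=k$ are $O(|J_{jk}|)$, and $|J_{jk}|\le\sqrt{T_i}/\tau^2$. By Cauchy–Schwarz, the terms with $m\notin\{i,j,k\}$ sum to $O(M\sqrt{T_i}/\tau)$. So the remaining term, $m=i$, tends to zero.

Since $\partial_if_i=\kappa(h_i)$, that term equals
$$\pm\tfrac14\big[\Psi(t+|J_{ij}|)-\Psi(t-|J_{ij}|)\big],$$
where
$$\Psi(z)=\int_{z-|J_{ik}|}^{z+|J_{ik}|}\kappa',\qquad t=h_i(x)-J_{ij}x_j-J_{ik}x_k.$$
By (1), $\kappa'$ is even and strictly decreasing in $|u|$, and hence so is $\Psi$. The term therefore vanishes only at $t=0$. The couplings have magnitude in $[\tau,M]$ and $t$ is tight, so $t\to0$ in probability.

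This holds both at $\tilde Y$ and after flipping site $l$. The two values of $t$ differ by $2|J_{il}|\ge2\tau$, a contradiction.

Choose $\tau_d\to0$ so slowly that the claim still holds with $\tau=\tau_d$. Delete all couplings smaller than $\tau_d$ and all couplings at the exceptional sites. By (9), the resulting matrix $J'$ satisfies $\|J-J'\|_F^2=o(d)$. Its graph has maximum degree at most two.

**Step 4: components have at most four sites.** Call a path $j$–$i$–$k$ in the graph of $J'$ *open* if it lies on no cycle of length three or four. Fix $\tau>0$. We claim that only $o(d)$ open paths have both couplings of magnitude at least $\tau$. Otherwise $(\ast)$ gives
$$J_{jk}-\sum_m\partial_j\partial_kf_m\to0.$$
For an open path, $J'_{jk}=0$ and $J'_{mj}J'_{mk}=0$ for all $m\ne i$. By Cauchy–Schwarz,
$$|J_{jk}|+\sum_{m\ne i}|K_{mj}K_{mk}|=O\big(\|(J-J')e_j\|+\|(J-J')e_k\|\big),$$
and the right side tends to zero in probability. So $\partial_j\partial_kf_i\to0$. But (3) gives $|\partial_j\partial_kf_i|\ge\beta^2\tau^2\operatorname{sech}^2(|g_i|+4M)$, and $g_i(\tilde Y)$ is tight. This contradiction proves the claim.

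Delete the weaker edge of every open path, and call the result $J_0$. For every $\tau$, this removes squared Frobenius norm at most $2\tau^2d+o(d)$. Thus $J_1=J-J_0$ satisfies $\|J_1\|_F^2=o(d)$. The components of $J_0$ are single sites, single edges, triangles and 4-cycles.

**Step 5: the remainder has low complexity.** We now have a block decomposition with $r(x)=J_1x+b$ and $\|J_1\|\le4M$. For fixed $\epsilon>0$, only $o(d)$ eigenvalues of $J_1$ exceed $\epsilon$ in magnitude. A net in the span of their eigenvectors covers $r(\Theta)$ by $(1+8M/\epsilon)^{o(d)}$ balls of radius $2\epsilon\sqrt d$. Letting $\epsilon\to0$ slowly contradicts Lemma B.3. This proves case (c) and the theorem. ∎

## Appendix C. Proof of Theorem 5.4

Let $T(x,y)=\Gamma(x,y)/\pi(x)$ be the kernel of accepted moves. By (2),
$$T(x,y)=Q(x,y)\min\{1,e^{W(y)-W(x)}\}.$$

**Step 1: a typical state reaches only one side of the cut.** From each edge of the cube that joins $A$ to $A^c$, choose the endpoint of smaller $\pi$-mass. Let $D$ be the set of chosen endpoints, so that $\pi(D)\le2d\,\Phi(A)$.

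By Lemma A.5, we can choose $t\in(0,1]$ of order $(1+M)^{-4}$ with $t\|\nabla^2W\|\le a_0$. Define the finite measure
$$\nu_x(y)=Q(x,y)\,e^{t(W(y)-W(x))}\ \ge\ T(x,y).$$
Since $\log Q(x,\cdot)$ is affine, Fact A.2 applies to $\nu_x$. Testing the spectral gap on $\mathbf 1_A$ gives
$$\frac{\nu_x(A)\nu_x(A^c)}{\nu_x(\Theta)}\le C_0\sum_{y\in A,\ z\notin A,\ d_H(y,z)=1}\frac{\nu_x(y)\nu_x(z)}{\nu_x(y)+\nu_x(z)}\le C_0d\,\nu_x(D).$$
The left side is at least $\frac12\min\{T(x,A),T(x,A^c)\}$.

Since $\pi(x)Q(x,y)e^{W(y)-W(x)}=\pi(y)Q(y,x)$, Jensen's inequality gives
$$\sum_x\pi(x)\nu_x(D)\le\Big(\sum_x\sum_{y\in D}\pi(y)Q(y,x)\Big)^t=\pi(D)^t.$$
Therefore
$$\sum_x\pi(x)\min\{T(x,A),T(x,A^c)\}\le\epsilon:=2C_0d\,\big(2d\,\Phi(A)\big)^t.\tag{10}$$

**Step 2: that side is its own.** Let $E=\{x\in A:T(x,A^c)>T(x,A)\}$. By (10),
$$\Gamma\big((A\setminus E)\times A^c\big)\le\epsilon,\qquad\Gamma(E\times E)\le\Gamma(E\times A)\le\epsilon.$$
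By (2),
$$\Gamma(x,y)\propto e^{x^\top Ky}\cdot e^{\beta b^\top(x+y)}\cdot\min\{e^{W(x)},e^{W(y)}\}.$$
Each factor is a positive semidefinite kernel. For the first this follows from $K\succeq0$, and for the last from $\min\{s,s'\}=\int_0^\infty\mathbf 1_{s>z}\mathbf 1_{s'>z}\,dz$. By the Schur product theorem $\Gamma$ is positive semidefinite, so
$$\Gamma(E\times A^c)\le\sqrt{\Gamma(E\times E)\,\Gamma(A^c\times A^c)}\le\sqrt\epsilon.$$
Hence $\Gamma(A\times A^c)\le\min\{1,\epsilon+\sqrt\epsilon\}\le2\sqrt\epsilon\le Cd\,\Phi(A)^{t/2}$. ∎

## Appendix D. Proofs of Theorems 5.6 and 5.8

### D.1 Proof of Theorem 5.6

Since $\Gamma$ is symmetric, it suffices to show that no mode $A_a$ sends flow greater than $e^{-\eta d}$ to two different modes $B$ and $B'$. Suppose one does.

The set $E=\{x\in A_a:Q(x,B)\ge\frac12e^{-\eta d}\}$ has $\pi_a(E)\ge\frac12e^{-\eta d}$, and so does the corresponding set $E'$ for $B'$. By Definition 5.5, for large $d$ there are $x\in E$ and $x'\in E'$ with $d_H(x,x')\le sd$, where $s=\sqrt{3\eta/\delta}$. Coupling coordinate by coordinate,
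$$W_1\big(Q(x,\cdot),Q(x',\cdot)\big)\le d_H(x,x')+\tfrac12\|h(x)-h(x')\|_1\le(s+M\sqrt s)\,d.$$

By Fact A.1, conditioning $Q(x,\cdot)$ on $B$ moves it by at most $\sqrt\eta\,d$ in $W_1$. The same holds for $Q(x',\cdot)$ and $B'$. The two conditioned measures are at distance at least $\delta d$, so $\delta\le s+M\sqrt s+2\sqrt\eta$. This is false for small $\eta$. ∎

### D.2 Proof of Theorem 5.8

**The modes.** Set $\beta_1=\frac34$ and $\beta_2=\frac12$. On the path $0,1,\dots,N+1$, give the edge $\{a,a+1\}$ color $1$ if $a$ is odd and color $2$ if $a$ is even. Define distinct fields
$$\lambda_{2j}=(3/2)^j,\qquad\lambda_{2j+1}=-(2/3)^j.$$
For $1\le a\le N$, the field at the color-1 neighbor of $a$ is $\beta_1/\beta_2$ times the field at its color-2 neighbor. So there is a number $p_a$ such that $\beta_jp_a$ is the field at the color-$j$ neighbor, for $j=1,2$.

Let $\ell_a(m)=\lambda_am-\log(2\cosh\lambda_a)$. Then $\nu_a(x)=e^{d\,\ell_a(m(x))}$ is the product measure with field $\lambda_a$. For $0\le a\le N+1$, choose disjoint closed intervals $I_a$ centered at $\tanh\lambda_a$, and put $A_a=\{x:m(x)\in I_a\}$. By Hoeffding's inequality, $\nu_a(A_a)=1-e^{-\Omega(d)}$.

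**The energy.** Let $\chi_1,\dots,\chi_N$ be a smooth partition of unity with $\chi_a=1$ near $I_a$. Put $\phi=\sum_a\chi_a\ell_a$ and $\omega=\frac12\sum_a\chi_a\,(p_a-\lambda_a)$, and define
$$U(x)=d\,\phi(m(x))+\omega(m(x))\sum_i(x_i^3-x_i)-\frac R2\big(\|x\|^2-d\big).$$
On $[-1,1]^d$, the Hessian of the first two terms is bounded independently of $d$. For a large constant $R$, the energy is therefore strongly concave there and satisfies Assumption 5.1.

The last two terms vanish on $\Theta$. So $e^U=\nu_a$ on $A_a$ for $1\le a\le N$, and $e^U\le\sum_{a=1}^N\nu_a$ on all of $\Theta$. Each of $A_1,\dots,A_N$ thus has mass within $e^{-\Omega(d)}$ of $1/N$. Fact A.1 gives $\nu_a(E)\nu_a(E')\le e^{-d_H(E,E')^2/d}$, so these sets are $\delta$-modes for small $\delta$.

**The cycle.** For $x\in A_a$ with $1\le a\le N$, we have $\nabla U(x)=p_a\mathbf 1-Rx$. Set $\alpha_j=1/(R\beta_j)$. The $j$-th pair then has $g(x)=\beta_jp_a\mathbf 1$. It proposes $y\sim\nu_{a'}$, where $a'$ is the color-$j$ neighbor of $a$, and $y\in A_{a'}$ except with exponentially small probability.

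If $1\le a'\le N$, the reverse proposal is $\nu_a$, and the acceptance ratio is
$$\frac{\nu_{a'}(y)\,\nu_a(x)}{\nu_a(x)\,\nu_{a'}(y)}=1.$$
If $a'\in\{0,N+1\}$, the move is rejected except with exponentially small probability. This is because the law of the chain is always at most $2N\pi$, and $\pi(A_{a'})=e^{-\Omega(d)}$.

The mode index therefore sweeps back and forth along $1,\dots,N$, pausing once at each end. It visits every mode twice in $2N$ steps. At each visit, the law of the state is within $e^{-\Omega(d)}$ of the corresponding $\pi_a$. Averaging over the $2N$ steps proves the theorem. ∎
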